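# The Limits of Confidence Estimation via Prior Likelihood Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding the likelihood at the Bayesian evidence turns any prior into a confidence sequence. Kirschner, Krause, Meziu and Mutný (2025) leave open whether non-Bayesian mixing can converge faster. We answer this question for generalized linear models with covariates in the unit ball of an infinite-dimensional Banach space $E$. The best prior achieves the rate $t^{1/q^*+o(1)}$, where $q^*$ is the supremum of those $q\in(1,2]$ for which $E$ embeds into $L^q$. Stable processes attain this exponent. If no such embedding exists, every prior has the trivial linear rate, even in spaces where a plug-in estimator achieves $\sqrt t$. Among superreflexive spaces, non-Bayesian mixing improves the confidence coefficient polynomially if and only if $q^*<2$.

## 1 Introduction

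Likelihood mixing produces anytime-valid confidence sets of the form $\{\theta: L_t(\theta)\le\beta_t(\delta)\}$, where $L_t$ is the negative log-likelihood. The coefficient $\beta_t(\delta)$ is obtained by integrating the likelihood against a fixed prior, or against distributions that are chosen round by round. Coverage holds for every such choice, so the question is how small the sets can be made.

Kirschner et al. (2025) show that the two constructions coincide under Bayes' rule, and suggest that other update rules might converge faster. To establish such an advantage, one has to beat all priors at once. This is a demanding benchmark. In a Hilbert space, a Gaussian process already gives the optimal dimension-free rate. For other norms, one may hope that a suitably shaped prior does the same.

We determine when this hope is justified:

> *A prior yields dimension-free confidence sets exactly when the covariate space embeds into $L^q$ for some $1<q\le2$. Sequential mixing needs only uniform smoothness.*

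When the embedding fails, two covariates can be enough to defeat a prior. Observations at a covariate of exponentially small norm eliminate almost every hypothesis that could respond to the second covariate. Repeated measurements of a unit signal at the second covariate then go unnoticed.

**Related Work.** Dimension-free bounds for Gaussian priors are classical, both for regret (Kakade and Ng, 2004) and for confidence sets (Abbasi-Yadkori, 2012). Clerico et al. (2025) derive many further confidence sets from regret bounds. Mirror descent is known to be essentially optimal for online linear optimization in every norm (Srebro et al., 2011). Our result is the corresponding classification for priors. Its closest relative in form is the theorem of Andoni et al. (2015) that a norm admits constant-size sketches if and only if it embeds into $L^{1-\varepsilon}$. Appendix A discusses earlier separations and the origin of our tools.

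**Contributions.** We find the optimal exponent of prior mixing in every separable infinite-dimensional space (Theorem 1). The proof rests on three results that are, to our knowledge, new:

- a dimension-free regret bound for stable process priors (Theorem 3);
- a lower bound for all priors in terms of embedding distortion (Theorem 5);
- a lower bound showing that, even when the embedding exists, priors gain at most logarithmic factors from realizability in $\ell^q$ (Theorem 6).

## 2 Confidence Estimation in Normed Spaces

**Setting.** Let $E$ be a separable real Banach space. Covariates $x_s$ lie in its unit ball and may be chosen adaptively. The parameter $\theta^*$ lies in the unit ball $\Theta$ of $E^*$. Given the past and $x_s$, the response has density $p_s(\cdot|\theta^*)$, where
$$p_s(y|\theta)=\exp\big(y\langle\theta,x_s\rangle-\psi(\langle\theta,x_s\rangle)\big).$$
We assume $0<\psi''\le1$ on $\mathbb R$, which includes linear and logistic regression, and set $\kappa=\min_{[-1,1]}\psi''$. After shifting $y$ and normalizing the base measure, $\psi(0)=\psi'(0)=0$. Thus $L_t(\theta)=-\sum_{s\le t}\log p_s(y_s|\theta)$ satisfies $L_t(0)=0$.

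The noise $\xi_s=y_s-\psi'(\langle\theta^*,x_s\rangle)$ is conditionally 1-sub-Gaussian. Write $\|\theta\|_t^2=\sum_{s\le t}\langle\theta,x_s\rangle^2$. For $\theta\in\Theta$, Taylor's theorem gives
$$\tfrac\kappa2\|\theta-\theta^*\|_t^2\le L_t(\theta)-L_t(\theta^*)+\sum_{s\le t}\xi_s\langle\theta-\theta^*,x_s\rangle\le\tfrac12\|\theta-\theta^*\|_t^2.\tag{1}$$

A *prior* is the law of a random linear functional, that is, a process $(\langle\nu,x\rangle)_{x\in E}$ that satisfies each linear relation almost surely. On a finite-dimensional subspace $F$, this is an ordinary distribution on $F^*$. Gaussian processes are examples. A prior need not be supported on $\Theta$.

**Confidence Sequences.** Prior mixing and sequential mixing use, respectively,
$$M_t=\int e^{-L_t(\nu)}d\mu_0(\nu)\qquad\text{and}\qquad M_t=\prod_{s\le t}\int p_s(y_s|\nu)\,d\mu_{s-1}(\nu),$$
where $\mu_{s-1}$ may depend on the past. We require $M_t$ to be measurable. By Bayes' rule, the first is a special case of the second. Define the regret and the confidence set by
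$$\Lambda_t(\theta)=-\log M_t-L_t(\theta),\qquad C_t=\Big\{\theta\in\Theta:L_t(\theta)\le\log\tfrac1\delta-\log M_t\Big\}.$$
The process $e^{-\Lambda_t(\theta^*)}$ is a martingale of mean one. By Ville's inequality, $C_t$ is a $(1-\delta)$-confidence sequence.

**Measures of Size.** The *redundancy* $\mathbb E\Lambda_t(\theta^*)$ is the mean excess of the confidence coefficient over $L_t(\theta^*)+\log\frac1\delta$. By (1), this excess governs how far a fixed $\theta$ must be from $\theta^*$ to be rejected. The *width* is $\mathbb E\sup_{\theta,\theta'\in C_t}\|\theta-\theta'\|_t^2$, with $\sup\emptyset=0$.

Let $R_t^{\rm prior}$ and $W_t^{\rm prior}$ be the infima over priors of the worst-case redundancy and width. The worst case is over $\theta^*$ and the design, and the prior may depend on $t$ and $\delta$. Define $R_t^{\rm seq}$ and $W_t^{\rm seq}$ likewise. The point mass at zero shows that all four quantities are $O(t)$. Lower bounds extend to longer horizons by appending zero covariates.

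For $\theta,\theta'\in C_t$ with midpoint $\bar\theta$, strong convexity gives $\frac\kappa4\|\theta-\theta'\|_t^2\le L_t(\theta)+L_t(\theta')-2L_t(\bar\theta)$. Therefore
$$\|\theta-\theta'\|_t^2\le\frac8\kappa\Big(\log\frac1\delta+\sup_\Theta\Lambda_t\Big).\tag{2}$$

We write $q'=q/(q-1)$. Positive constants $c,C$ depend only on $\psi$ and the exponent under discussion. Asymptotic notation may also depend on $E$ and $\delta$.

### 2.1 Embeddings and Stable Laws

Let $D_q(E)$ be the infimum of all $D$ for which some linear map $J$ into an $L^q$ space satisfies $\|x\|\le\|Jx\|_q\le D\|x\|$. Set
$$q^*=\sup\{q\in(1,2]:D_q(E)<\infty\},$$
with $q^*=1$ if the set is empty. The space has *type* $r$ if $\mathbb E\|\sum_i\pm u_i\|\le K(\sum_i\|u_i\|^r)^{1/r}$ for some $K$ and all finite families $(u_i)$. Let $\tau\in[1,2]$ be the supremum of such $r$. Since $L^q$ has type $q$, we have $q^*\le\tau$.

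We use the following published results.

**(F1) Stable laws** (Samorodnitsky and Taqqu, 1994). For $1<q\le2$, a *$q$-stable variable* $Z$ satisfies $\mathbb Ee^{iuZ}=e^{-|u|^q}$. Its density $f$ is symmetric and at most $1/2$. For $q=2$ it is Gaussian. For $q<2$, we have $f(z)\asymp(1+|z|)^{-1-q}$ and $\mathbb P[|Z|>u]\sim c_qu^{-q}$. On $L^q$ there is a linear process whose value at $g$ is distributed as $\|g\|_qZ$.

**(F2) Locality** (Lindenstrauss and Pełczyński, 1968). If $D_q(E)=\infty$, then $D_q(F)$ is unbounded over finite-dimensional subspaces $F\subset E$.

**(F3) Type** (Maurey and Pisier, 1976). Let $E$ be infinite-dimensional. For $1<q<\tau$ there is $S\ge1$ such that, for independent $q$-stable $Z_i$ and all finite families $(u_i)$,
$$\mathbb E\Big\|\sum_iZ_iu_i\Big\|\le S\Big(\sum_i\|u_i\|^q\Big)^{1/q}.\tag{3}$$
Moreover, for every $N$ there are $e_1,\dots,e_N\in E$ with
$$\tfrac12\|a\|_\tau\le\Big\|\sum_ia_ie_i\Big\|\le\|a\|_\tau\qquad\text{for all }a\in\mathbb R^N.\tag{4}$$

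**(F4) Mirror descent** (Pisier, 1975; Srebro et al., 2011). A space is superreflexive if and only if it has an equivalent $q$-uniformly smooth norm for some $q\in(1,2]$. In that case there is $K$ with the following property. For any step size $\eta>0$, mirror descent computes $\hat\theta_{s-1}\in\Theta$ from $g_1,\dots,g_{s-1}\in E$ so that, for all $t$ and $\theta\in\Theta$,
$$\sum_{s\le t}\langle\hat\theta_{s-1}-\theta,g_s\rangle\le K\Big(\eta^{-1}+\eta^{q-1}\sum_{s\le t}\|g_s\|^q\Big).\tag{5}$$

### 2.2 The Optimal Rate of Prior Mixing

**Theorem 1 (Classification).** *Let $E$ be infinite-dimensional and fix $\delta\in(0,1/4]$.*

1. *If $q^*>1$, then $R_t^{\rm prior}$, $W_t^{\rm prior}$ and $W_t^{\rm seq}$ all equal $t^{1/q^*+o(1)}$, whereas*
$$R_t^{\rm seq}=t^{q^*/(3q^*-2)+o(1)}.$$
2. *If $q^*=1$, then $R_t^{\rm prior}\asymp W_t^{\rm prior}\asymp t$. If $E$ is also superreflexive, then $R_t^{\rm seq}$ and $W_t^{\rm seq}$ are $O(t^{1-\varepsilon})$ for some $\varepsilon>0$.*

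For the width, the best prior therefore either has the optimal exponent or is vacuous. For the redundancy, note that $q/(3q-2)<1/q$ whenever $1<q<2$. Non-Bayesian mixing is thus polynomially better in every superreflexive space with $q^*<2$. The proof is completed in Section 3.5.

## 3 Constructions, Lower Bounds and Examples

### 3.1 Stable Process Priors

We bound the evidence using a mean-field variational distribution. Each coordinate must reach a prescribed mean at a small cost in both entropy and variance. Heavy tails allow this.

**Lemma 2 (Tilting a Stable Law).** *Let $1<q\le2$, $m\in\mathbb R$ and $v>0$. There is a distribution $\rho$ with mean $m$ such that*
$$\mathrm{KL}(\rho\|f)+v^2\,\mathrm{Var}(\rho)\le C\big(|m|^{q'}+v^q\big).$$

*Proof.* Let $s(u)=\mathbb E[Z^2\mid|Z|\le u]$. By (F1), there is $a>0$ such that for $u\ge1$,
$$au^{2-q}\le s(u)\le Cu^{2-q},\qquad-\log\mathbb P[|Z|\le u]\le Cu^{-q}.$$
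Define $u$ by $u^{-q}=\max\{v^q,(|m|/a)^{q'}\}$. Then $v\le1/u$ and $|m|\le au^{1-q}$. It suffices to bound the cost by $Cu^{-q}$.

If $u\ge1$, let $\rho$ have density $1+mz/s(u)$ with respect to the law of $Z$ given $|Z|\le u$. This density is nonnegative because $|m|\le s(u)/u$. By symmetry, $\rho$ has mass one, mean $m$ and second moment $s(u)$. Bounding relative entropy by the $\chi^2$-divergence, the cost is at most
$$-\log\mathbb P[|Z|\le u]+\frac{m^2}{s(u)}+v^2s(u)\le Cu^{-q}+\frac{2s(u)}{u^2}\le Cu^{-q}.$$

If $u<1$, let $\rho$ be uniform on $[m-u,m+u]$. Since $-\log f(z)\le C(1+z^2)$, the cost is at most $\log\frac1u+C(1+m^2)$. This is at most $Cu^{-q}$ because $2(q-1)\le q$. ∎

**Theorem 3 (Stable Process Regression).** *Let $1<q\le2$, and let $J:E\to L^q$ satisfy $\|x\|\le\|Jx\|_q\le D\|x\|$. Let $\mu^\sigma$ be the prior under which $\langle\nu,x\rangle$ is distributed as $\sigma\|Jx\|_qZ$. Almost surely, for every design,*
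$$\sup_\Theta\Lambda_t\le C\big(\sigma^{-q'}+\sigma^qD^qt\big).$$
*A single mixture over $\sigma$ achieves $\sup_\Theta\Lambda_t\le CDt^{1/q}$ for all $t$.*

*Proof.* Fix $\theta\in\Theta$. By the Hahn–Banach theorem, $\langle\theta,x\rangle=\langle w,Jx\rangle$ for some $w$ with $\|w\|_{q'}\le1$.

First suppose that the target space is $\ell^q_N$. Then $\langle\nu,x\rangle=\sigma\sum_iZ_i(Jx)_i$ with independent $q$-stable $Z_i$. Set
$$m_i=w_i/\sigma,\qquad v_i^2=\sigma^2\sum_{s\le t}(Jx_s)_i^2.$$
Discard the coordinates with $v_i=0$, which do not enter the likelihood. Replace the law of each remaining $Z_i$ by the distribution $\rho_i$ that Lemma 2 gives for $(m_i,v_i)$. Under their product, $\langle\nu,x_s\rangle$ has mean $\langle\theta,x_s\rangle$. The Donsker–Varadhan inequality and $\psi''\le1$ yield
$$-\log M_t\le L_t(\theta)+\sum_i\Big(\tfrac12v_i^2\mathrm{Var}(\rho_i)+\mathrm{KL}(\rho_i\|f)\Big)\le L_t(\theta)+C\sum_i\big(|m_i|^{q'}+v_i^q\big).$$
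We have $\sum_i|m_i|^{q'}\le\sigma^{-q'}$. Since $q\le2$, we also have $\sum_iv_i^q\le\sigma^q\sum_s\|Jx_s\|_q^q\le\sigma^qD^qt$.

In general, approximate $Jx_1,\dots,Jx_t$ in $L^q$ by simple functions. These lie in an isometric copy of some $\ell^q_N$, where the argument above applies. The corresponding marginals of the process converge weakly. The likelihood is continuous in the $t$ natural parameters, and it is bounded for almost all responses. Indeed, $\sup_me^{my-\psi(m)}$ is finite whenever both $(-\infty,y]$ and $[y,\infty)$ have positive base measure. The bound therefore passes to the limit.

Finally, take $\mu_0=\sum_{j\ge1}2^{-j}\mu^{\sigma_j}$ with $\sigma_j^{-q'}=D2^{j/q}$. Keeping only the term with $2^{j-1}\le t<2^j$ gives regret at most $j\log2+CD2^{j/q}\le CDt^{1/q}$. ∎

### 3.2 From Distortion to Powerless Mixtures

If a space is far from every subspace of $L^q$, there are two random vectors that all linear functionals rank in the wrong order. Each functional is likely to be much larger on the short vector than on the long one.

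**Lemma 4 (Domination).** *Let $1<q<2$. Let $F$ be finite-dimensional and satisfy (3), and let $1<D<D_q(F)$. There are independent random vectors $z,X\in F$ with $\|z\|=1$ and $\mathbb E\|X\|\le S$ such that, for all $\nu\in F^*$ and $a,b>0$,*
$$\mathbb P\big[|\langle\nu,z\rangle|>a,\ |\langle\nu,X\rangle|\le b\big]\le\frac b{aD}.$$

*Proof.* Consider the continuous functions on the unit sphere of $F$. Let $\mathcal K$ be the convex cone of finite sums $\sum_j|\langle\nu_j,\cdot\rangle|^q$, and let $U=\{h:1<h<D^q\}$. A common element would define an embedding of distortion at most $D$, so the two sets are disjoint.

Since $U$ is open and convex, there is a signed measure $\lambda=\lambda_+-\lambda_-$ that is nonnegative on $\mathcal K$ and negative on $U$. Taking the supremum over $U$ gives $D^q|\lambda_+|\le|\lambda_-|$, where $|\cdot|$ denotes total mass. In particular $\lambda_-\ne0$. Also $\lambda_+\ne0$, because $\mathcal K$ contains a strictly positive function.

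Draw $z$ from $\lambda_-/|\lambda_-|$ and put $Q=\lambda_+/|\lambda_+|$. For every $\nu$,
$$\big(\mathbb E|\langle\nu,z\rangle|^q\big)^{1/q}\le\frac{N(\nu)}D,\qquad\text{where }N(\nu)^q=\int|\langle\nu,u\rangle|^q\,dQ(u).$$
Approximate $Q$ weakly by finitely supported distributions $\sum_iQ_i\delta_{u_i}$. By Lévy's continuity theorem, the vectors $\sum_iQ_i^{1/q}Z_iu_i$ converge in law to a vector $X$ for which $\langle\nu,X\rangle$ is distributed as $N(\nu)Z$. Inequality (3) and Fatou's lemma give $\mathbb E\|X\|\le S$.

Take $X$ independent of $z$. The first event in the claim has probability at most $N(\nu)/(aD)$, by Markov's inequality. If $N(\nu)>0$, the second has probability at most $b/N(\nu)$, since $f\le1/2$. Multiplying the two bounds proves the lemma. ∎

Recall that $0\in C_t$ exactly when $M_t\le1/\delta$. The next theorem says that the power of this test can be essentially no larger than its level.

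**Theorem 5 (Powerless Mixtures).** *Let $1<q<2$. Let $F\subset E$ be finite-dimensional and satisfy (3), with $D_q(F)>Se^{8n}$. For every prior and every $\delta\in(0,1)$, there are $x,z\in F$ and $\theta^*\in\Theta$ with*
$$\|x\|\le e^{-n},\qquad\|z\|=\langle\theta^*,z\rangle=1,$$
*such that, after $n$ observations at $x$ and $n$ observations at $z$,*
$$\mathbb P_{\theta^*}[0\notin C_{2n}]\le\delta+Ce^{-cn}.$$

*Proof.* Draw $(z,X)$ from Lemma 4 with $D=Se^{8n}$, and put $x=e^{-2n}X/S$. We first work under an auxiliary law $\mathbb P'$. Under it, the responses are independent of $(x,z)$, with natural parameter $0$ in the first block and $1$ in the second. Let $\bar y_x,\bar y_z$ be the block averages. Then
$$e^{-L_{2n}(\nu)}=A(\langle\nu,x\rangle)\,B(\langle\nu,z\rangle),$$
where $A(m)=e^{n(m\bar y_x-\psi(m))}$ and $B(m)=e^{n(m\bar y_z-\psi(m))}$. Note that $\mathbb E'A(m)=1$ for every $m$.

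The event $G=\{|\bar y_x|\le\kappa/4,\ 0\le\bar y_z\le\psi'(2)\}$ has probability at least $1-4e^{-cn}$. On $G$, three bounds hold.

- Since $\psi\ge0$ and $\psi'(2)\le2$, we have $B(m)\le e^{2n|m|}$.
- The maximizer of $B$ lies in $[0,2]$, so $B\le e^{4n}$ everywhere.
- By convexity, $\psi(m)\ge\kappa|m|/2$ for $|m|\ge1$. Hence $A(m)\le e^{-5n}$ for $|m|>20/\kappa$.

It follows that on $G$, for every $\nu$,
$$e^{-L_{2n}(\nu)}\le e^{-n}+A(\langle\nu,x\rangle)\Big(e^{2ne^{-n}}+e^{4n}\mathbf 1\big\{|\langle\nu,z\rangle|>e^{-n},\ |\langle\nu,x\rangle|\le\tfrac{20}\kappa\big\}\Big).$$
Lemma 4, with $a=e^{-n}$ and $b=20Se^{2n}/\kappa$, bounds the mean of the indicator by $20e^{-5n}/\kappa$. Integrating over the responses, the design and the prior gives
$$\mathbb E'[M_{2n}\mathbf 1_G]\le1+Ce^{-cn}.$$
By Markov's inequality, $\mathbb P'[M_{2n}>1/\delta]\le\delta+Ce^{-cn}$.

We have $\|x\|\le e^{-n}$ with probability at least $1-e^{-n}$. After enlarging $C$, the last bound therefore holds for some fixed pair $(x,z)$ with $\|x\|\le e^{-n}$. Choose $\theta^*\in\Theta$ with $\langle\theta^*,z\rangle=1$. The relative entropy between the response laws under $\mathbb P'$ and $\mathbb P_{\theta^*}$ is at most $ne^{-2n}/2$. Pinsker's inequality completes the proof. ∎

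On this instance, $C_{2n}$ contains both $0$ and $\theta^*$ with probability at least $1-2\delta-o(1)$, and $\|\theta^*\|_{2n}^2\ge n$. Moreover, (1) gives $-L_{2n}(\theta^*)\ge\kappa n/4$ with probability $1-o(1)$. Thus $\Lambda_{2n}(\theta^*)\ge\kappa n/4-\log\frac1\delta$ with probability at least $1-\delta-o(1)$. The negative part of $\Lambda_{2n}(\theta^*)$ has mean at most $\mathbb Ee^{-\Lambda_{2n}(\theta^*)}=1$. Together with (F2) and (F3), this shows for $\delta\le1/4$ that
$$q^*<\tau\quad\Longrightarrow\quad R_t^{\rm prior}\asymp W_t^{\rm prior}\asymp t.\tag{6}$$

**Other Mixture Constructions.** Theorem 5 concerns the single hypothesis $\theta=0$. It therefore still applies if each hypothesis is tested with its own prior. It also applies to every statistic bounded by $M_t$. This includes the exponentiated evidence lower bound and, since $\psi(m)\le m^2/2$, the self-normalized mixture $\int\exp(\sum_sy_s\langle\nu,x_s\rangle-\frac12\|\nu\|_t^2)\,d\mu_0(\nu)$.

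### 3.3 The Redundancy of a Prior

Theorem 3 does not use that the data come from the model. One might expect another prior to do much better on realizable data. We rule this out with random covariates on which every prior becomes a scale mixture of stable laws.

**Theorem 6 (Redundancy of Prior Mixing).** *If $E$ is infinite-dimensional and $1<\tau<2$, then $R_t^{\rm prior}\ge c\,(t/\log t)^{1/\tau}$ for all large $t$.*

*Proof.* **The design.** Fix a large $n$. Take $e_1,\dots,e_N$ from (4) and independent $\tau$-stable variables $Z_{ij}$. Set
$$x_i=\frac{\sum_{j\le N}Z_{ij}e_j}{2(c_\tau N\log N)^{1/\tau}}\quad(i\le n),\qquad z=n^{-1/\tau}\sum_{i\le n}x_i.$$
By stability, $z$ has the same law as $x_1$. Since $\mathbb P[|Z|^\tau>u]\sim c_\tau/u$, the weak law for variables of infinite mean (Feller, 1971, VII.7) gives $\sum_j|Z_{ij}|^\tau/(c_\tau N\log N)\to1$ in probability. Choose $N$ so that, with probability at least $1/2$, all $n+1$ vectors have norm in $[1/5,1]$. Call such a design *admissible*.

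Observe each $x_i$ exactly $k=\lceil C\log n\rceil$ times, and observe $z$ exactly $n$ times. In terms of the block averages, define
$$G=\big\{\psi'(-2)\le\bar y_i\le\psi'(2)\text{ for all }i\le n,\quad\bar y_z\ge\psi'(1/10)\big\}.$$
For an admissible design, choose $\theta^*\in\Theta$ with $\langle\theta^*,z\rangle\ge1/5$. Sub-Gaussian concentration gives $\mathbb P_{\theta^*}[G]\ge1/2$ when $C$ and $n$ are large.

**The probability of $G$ under a fixed functional.** Fix a linear functional $\nu$ on the span of the $e_j$. Over the random design, the variables $m_i=\langle\nu,x_i\rangle$ are independent copies of $\sigma Z$ for some $\sigma\ge0$.

Let $h(m)$ be the probability that the average of $k$ responses with natural parameter $m$ lies in $[\psi'(-2),\psi'(2)]$. Given the design,
$$\mathbb P_\nu[G]\le e^{-cn}+\mathbf 1\Big\{\sum_im_i\ge\frac{n^{1/\tau}}{20}\Big\}\prod_ih(m_i).\tag{7}$$
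For $m>3$, Chernoff's bound and convexity give
$$h(m)\le\exp\big(-k[\psi(m)-\psi(2)-\psi'(2)(m-2)]\big)\le e^{-ckm}.$$
The case $m<-3$ is analogous. For large $n$, we thus have $h(m)\le e^{-2|m|}$ whenever $|m|>3$.

Since $\tau<2$, (F1) provides $K_\tau\ge1$ such that
$$\mathbb E\big[Z^2\mathbf 1\{|Z|\le u\}\big]\le K_\tau u^2\,\mathbb P[|Z|>u]\qquad\text{for all }u>0.$$
Put $b=(18K_\tau)^{-1/2}<1/3$. Then $h(m)e^{bm}$ is at most $1+bm+b^2m^2$ for $|m|\le3$, and at most $1/2$ otherwise. By symmetry, whatever the value of $\sigma$,
$$\mathbb E\big[h(m_1)e^{bm_1}\big]\le1+\big(9K_\tau b^2-\tfrac12\big)\mathbb P[|m_1|>3]=1.$$
Bound the indicator in (7) by $\exp(b\sum_im_i-bn^{1/\tau}/20)$. By independence, the average of $\mathbb P_\nu[G]$ over the design is at most $2e^{-cn^{1/\tau}}$.

**Conclusion.** Integrate over the prior, and write $\mathbb P_{\mu_0}=\int\mathbb P_\nu\,d\mu_0(\nu)$. Some admissible design satisfies $\mathbb P_{\mu_0}[G]\le4e^{-cn^{1/\tau}}$. For this design and $t=n(k+1)$, data processing gives
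$$\mathbb E\Lambda_t(\theta^*)=\mathrm{KL}(\mathbb P_{\theta^*}\|\mathbb P_{\mu_0})\ge\tfrac12\log\frac1{\mathbb P_{\mu_0}[G]}-\log2\ge cn^{1/\tau}.$$
Since $n\asymp t/\log t$, the claim follows. ∎

### 3.4 Non-Bayesian Mixing

The sequential rates follow from established techniques, which we spell out for this setting. Unlike a prior, a sequential scheme can build its hypotheses from the covariates it has already seen.

**Proposition 7 (Sequential Upper Bounds).** *If $E$ has an equivalent $q$-uniformly smooth norm, $1<q\le2$, then*
$$W_t^{\rm seq}=O(t^{1/q}),\qquad R_t^{\rm seq}=O\big(t^{q/(3q-2)}\log t\big).$$
*The mixing distributions are supported on $\Theta$ and do not use the current covariate.*

*Proof.* For the width, let $\mu_{s-1}$ be the point mass at the mirror descent iterate, with
$$g_s=\big(\psi'(\langle\hat\theta_{s-1},x_s\rangle)-y_s\big)x_s,\qquad\eta=t^{-1/q}.$$
By convexity, $\sup_\Theta\Lambda_t$ is at most the right side of (5). Since $\|g_s\|\le2+|\xi_s|$, that side has mean $O(t^{1/q})$. Now apply (2).

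For the redundancy, fix an integer $k\ge1$. Introduce one expert for each $a\in\{-1,0,1\}^t$ with at most $k$ nonzero entries. There are at most $(2t+1)^k$ experts. Expert $a$ runs mirror descent with $g_s=a_sx_s$ and $\eta=k^{-1/q}$. Let $\mu_{s-1}$ weight the current iterates in proportion to the likelihood each expert has accumulated. The product telescopes, so $M_t$ is the average of the experts' likelihoods.

Put $\varepsilon=2Kk^{-1/q'}$ and define $a^*$ recursively. Its entry $a_s^*$ is the sign of its own error $\langle\hat\theta_{s-1}-\theta^*,x_s\rangle$ if this error exceeds $\varepsilon$ in absolute value, and zero otherwise. At a $k$-th nonzero entry, (5) would give $k\varepsilon<2Kk^{1/q}$, which is false. So $a^*$ is one of the experts.

The iterates of $a^*$ are predictable, so the noise contributes nothing to its expected excess loss. Its errors are at most $2$ in fewer than $k$ rounds, and at most $\varepsilon$ in all others. Hence
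$$\mathbb E\Lambda_t(\theta^*)\le k\log(2t+1)+2k+t\varepsilon^2/2.$$
Take $k=\lceil t^{q'/(q'+2)}\rceil$, and note that $q'/(q'+2)=q/(3q-2)$. ∎

**Proposition 8 (Lower Bounds for All Mixing Schemes).** *If $E$ is infinite-dimensional and $\delta\le1/4$, then for large $t$,*
$$W_t^{\rm seq}\ge ct^{1/\tau},\qquad R_t^{\rm seq}\ge ct^{\tau/(3\tau-2)}.$$

*Proof.* By (4) and the Hahn–Banach theorem, every $w$ with $\|w\|_{\tau'}\le1/2$ equals $(\langle\theta,e_i\rangle)_i$ for some $\theta\in\Theta$.

For the width, let $\theta^*=0$. Observe $e_1,\dots,e_n$ once each, and then observe $e_{n+1}$ exactly $n$ times. Fix $0<\gamma<\min\{1/4,\mathbb E|\xi_1|\}$ and put $\varepsilon=\gamma n^{-1/\tau'}$. Choose $w_i=\pm\varepsilon$ for $i\le n$ and $w_{n+1}=\pm\sqrt{\gamma\varepsilon}$, each with the sign of the total noise at that covariate. Then $\|w\|_{\tau'}\le2\gamma\le1/2$. By (1), the corresponding $\theta$ satisfies
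$$L_{2n}(\theta)-L_{2n}(0)\le n\varepsilon\Big(\gamma-\frac1n\sum_{i\le n}|\xi_i|\Big).$$
The right side is negative with probability $1-o(1)$. In that case $0\in C_{2n}$ implies $\theta\in C_{2n}$, while $\|\theta\|_{2n}^2\ge n\gamma\varepsilon=\gamma^2n^{1/\tau}$.

For the redundancy, put $\varepsilon=\frac12n^{-1/\tau'}$ and draw $w$ uniformly from $\{\pm\varepsilon\}^n$. Observe each $e_i$ exactly $\lceil\varepsilon^{-2}\rceil$ times, which takes at most $5n^{3-2/\tau}$ rounds. The two possible laws of a block have Hellinger affinity at most $e^{-\kappa/2}$. Each block therefore carries at least $c$ nats about its sign. The average redundancy of any scheme is at least the mutual information between $w$ and the responses, which is at least $cn$. ∎

### 3.5 Classification and Examples

*Proof of Theorem 1.* Suppose $q^*>1$. Theorem 3 and (2) bound $R_t^{\rm prior}$ and $W_t^{\rm prior}$ by $t^{1/q^*+o(1)}$. This is sublinear, so (6) forces $q^*=\tau$. Subspaces of $L^q$ are $q$-uniformly smooth, so Propositions 7 and 8 determine both sequential exponents. Proposition 8 also bounds $W_t^{\rm prior}$ from below. The lower bound on $R_t^{\rm prior}$ is Theorem 6 if $\tau<2$, and Proposition 8 if $\tau=2$.

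Suppose $q^*=1$. The linear lower bounds follow from (6) if $\tau>1$, and from Proposition 8 if $\tau=1$. The last assertion follows from (F4) and Proposition 7. ∎

**Lebesgue and Schatten Norms.** Let $1<r<\infty$. The spaces $\ell^r$, $L^r$ and the Schatten class $\mathcal S^r$ are $\min\{r,2\}$-uniformly smooth (Ball et al., 1994), with $\tau=\min\{r,2\}$. For $r>2$ they fail cotype 2, so $q^*=1$. For $r<2$, the class $\mathcal S^r$ embeds into no $L^q$ with $q\le2$ (Pisier, 1978). We obtain the following exponents of $t$.

| Covariate space | $R^{\rm prior}$ and $W^{\rm prior}$ | $W^{\rm seq}$ | $R^{\rm seq}$ |
|---|---|---|---|
| Hilbert space | $1/2$ | $1/2$ | $1/2$ |
| $\ell^r,L^r$, $1<r<2$ | $1/r$ | $1/r$ | $r/(3r-2)$ |
| $\mathcal S^r$, $1<r<2$ | $1$ | $1/r$ | $r/(3r-2)$ |
| $\ell^r,L^r,\mathcal S^r$, $2<r<\infty$ | $1$ | $1/2$ | $1/2$ |

The second and third rows have the same smoothness and the same sequential exponents. Yet priors give shrinking sets in one and vacuous sets in the other.

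**Finite Dimension.** For $2<r\le\infty$, cotype 2 of $L^q$ gives $D_q(\ell^r_d)\ge c\,d^{1/2-1/r}$. Inequality (3) holds with $S=C\sqrt{\min\{r,\log d\}}$. For fixed $r$ and large $d$, Theorem 5 therefore makes every mixture powerless for a number of rounds proportional to $\log d$.

This logarithm cannot be improved in general. On $\ell^\infty_d$, take as prior the average of $k$ independent uniform signed basis vectors. Resampling them from a distribution with mean $\theta$ costs at most $k\log(2d)$ in relative entropy and leaves predictive variance at most $1/k$. As in Theorem 3, $\sup_\Theta\Lambda_t\le k\log(2d)+t/(2k)$. For a suitable $k$, this is $o(t)$ as soon as $t/\log d\to\infty$.

## 4 Conclusion

Every prior gives valid coverage, but the rates that priors can achieve are set by the embeddings of the covariate space. Gaussian process regression extends to subspaces of $L^q$, $1<q\le2$, by way of stable processes, and to no other spaces. Sequential mixing is thus a strictly stronger construction than prior mixing.

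Our hard designs are non-adaptive, but they are chosen together with $\theta^*$ after the prior is fixed. The lower bounds for priors do not cover priors built from a design that is known in advance, or priors over nonlinear regression functions. We also leave open the exact logarithmic factors in the redundancy, and whether a prior can achieve $O(\sqrt t)$ in a space that is not isomorphic to a Hilbert space.

## References

- Y. Abbasi-Yadkori. *Online learning for linearly parametrized control problems.* PhD thesis, University of Alberta, 2012.
- A. Andoni, J. Błasiok, A. Filtser. Communication complexity of inner product in symmetric normed spaces. arXiv:2211.13473, 2022.
- A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. STOC, 2015.
- K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
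- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- L. Birgé, P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 1993.
- E. Clerico, H. Flynn, W. Kotłowski, G. Neu. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555, 2025.
- V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. COLT, 2014.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
- H. Flynn, M. Larsson, A. Ramdas. Asymptotic (in)consistency of the method of mixtures and Bayesian plug-in betting. arXiv:2612.49406, 2027.
- S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. COLT, 2011.
- P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.
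- S. Kakade, A. Ng. Online bounds for Bayesian algorithms. NIPS, 2004.
- J. Kirschner, A. Krause, M. Meziu, M. Mutný. Confidence estimation via sequential likelihood mixing. arXiv, 2025.
- J. Lindenstrauss, A. Pełczyński. Absolutely summing operators in $\mathcal L_p$-spaces and their applications. *Studia Math.*, 1968.
- R. Livni, S. Moran. A limitation of the PAC-Bayes framework. NeurIPS, 2020.
- B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.
- B. Maurey, G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.*, 1976.
- R. Neal. *Bayesian Learning for Neural Networks.* Springer, 1996.
- G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.
- G. Pisier. Some results on Banach spaces without local unconditional structure. *Compositio Math.*, 1978.
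- A. Rakhlin, K. Sridharan, A. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 2017.
- H. Rosenthal. On subspaces of $L^p$. *Ann. of Math.*, 1973.
- D. Ryabko. Things Bayes can't do. arXiv:1610.08239, 2016.
- D. Ryabko. Finite-time optimality of Bayesian predictors. arXiv:1812.08292, 2018.
- G. Samorodnitsky, M. Taqqu. *Stable Non-Gaussian Random Processes.* Chapman & Hall, 1994.
- N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NIPS, 2011.

## Appendix A. Related Literature

**Optimality and Failure of Priors.** Without covariates, and over a finite alphabet, some prior matches the redundancy of any given predictor up to $O(\log t)$ (Ryabko, 2018). This can fail under misspecification (Ryabko, 2016). Our models are realizable, and the obstruction comes from the unknown design. Flynn et al. (2027) compare mixtures and plug-in rules asymptotically under a fixed alternative, whereas our bounds are uniform over instances.

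**Separations in Learning and Communication.** For Boolean classes, Feldman and Xiao (2014) separate online learnability from representability by a fixed distribution over hypotheses. Livni and Moran (2020) prove a related limitation of PAC-Bayes bounds. Andoni et al. (2022) study the communication needed to approximate $\langle\theta,x\rangle$ in a general norm. None of these works classifies the norms in which parameter priors succeed.

**Origin of the Tools.** The separation argument in Lemma 4 is the dual criterion for embeddability of Lindenstrauss and Pełczyński (1968). Combining such arguments with stable vectors comes from the work of Rosenthal (1973) and Maurey (1974), who also supply the classical proof that $q^*=\tau$ when $q^*>1$. The property of stable projections used in Theorem 6 underlies the sketches of Indyk (2006). Stable priors appear in Neal (1996), and heavy-tailed priors give the sparsity regret bounds of Gerchinovitz (2011).

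The experts in Proposition 7 follow Ben-David et al. (2009). The width bound in Proposition 8 is in the spirit of Birgé and Massart (1993). The gap between the two sequential exponents is the familiar one between minimax regret and minimax risk (Rakhlin et al., 2017).
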